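# A Sharp Threshold for the Shift Test of Independence on 1/f Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shift HSIC tests two time series for independence by rotating one of them around a circle and ranking the observed statistic among the rotated ones. Its justification rests on weak dependence. We ask how much memory the test can actually bear. For independent Gaussian series with spectra $1/f^a$ and $1/f^b$, the usual limit theory ends at $a+b=1$, and stationarity ends when an exponent reaches $1$. The test survives both points and breaks down at $a+b=3$. With linear kernels, $a,b<2$ and $1<a+b<3$, its Type I error is at most a constant multiple of the nominal level, uniformly over all levels and sample sizes. No such bound holds at $a+b=3$. Beyond that line, the test returns its smallest possible p-value with probability bounded away from zero. In the stationary range, the upper bound extends asymptotically to all bounded continuous characteristic kernels. Gaussian kernels applied to fractional Brownian paths have the same threshold.

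## 1 Introduction

Two unrelated time series can look strongly dependent when each varies slowly (Yule, 1926). Permuting one series does not account for this, because it destroys the slow variation. Chwialkowski & Gretton (2014) therefore calibrate the Hilbert-Schmidt Independence Criterion (HSIC) by circular shifts. A shift preserves the serial structure except at one place, the *seam*, where the last observation is joined to the first. They analyse the resulting test, Shift HSIC, for processes with mixing coefficients of order $m^{-3}$.

The signals that motivate the test include sound, prices and neural recordings. These are commonly modelled as $1/f^a$ noise, which is not mixing and need not be stationary. The seam then matters, and there is no central limit theorem to appeal to. The test itself never uses such a theorem, however. At what spectral exponent do its small p-values stop being evidence of dependence?

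For two independent Gaussian series with the same exponent, the answer is $a=3/2$. Consider first linear kernels, and let $p_n$ be the shift p-value from $n$ observations. For $1/2<a<3/2$ we prove
$$P(p_n\le\alpha)\le C\alpha\qquad\text{for all } n \text{ and } \alpha .$$
This range includes pink noise and some non-stationary processes whose variance grows polynomially. For $3/2<a<3$, the observed statistic beats every rotation with probability bounded away from zero. We also settle the critical case, allow unequal exponents, and treat non-linear kernels.

The threshold comes from comparing two effects of a shift by a small fraction $u$ of the record. For non-stationary series below the threshold, the normalized cross-covariance fluctuates by about $u^{(a+b-1)/2}$, while the seam contributes about $u$. The seam is thus hidden by the fluctuations. We show that it does no more harm than a weak dependence planted between the series, whose likelihood ratio we can control. Above the threshold the fluctuations are also of order $u$. The seam then creates a corner at shift zero, and the maximum can sit exactly on that corner.

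**Related work.** Toroidal shifts were proposed for point patterns by Lotwick & Silverman (1982). Simulations by Fortin & Payette (2002) and Mrkvička et al. (2021) show that they become liberal under strong autocorrelation. Positive results assume weak dependence: Walter et al. (2015), for instance, prove consistency of cyclic shifts for Markov chains. Other calibrations of kernel statistics make assumptions of the same kind. These include the wild bootstrap (Chwialkowski et al., 2014; Diz-Castro et al., 2026) and the resampling-free test of Ghoshal & Shao (2026).

Under long memory, spurious regression begins at $a+b=1$ (Tsay & Chung, 2000). Zhu & Xie (2026) show that ordinary permutation of distance covariance fails for independent random walks. We know of no earlier level guarantee for circular shifts in the range $a+b>1$, and of no earlier determination of where they fail.

The closest work is by Harris (2020); see also Yuan & Shou (2024). Harris truncates the record so that shifts never wrap, and obtains a finite-sample guarantee from stationarity alone. His test has no seam, but his counting lemma is an ingredient of our proof. Removing a drift by a Cameron-Martin shift is a familiar device for persistence probabilities (Aurzada & Dereich, 2013). Used in the usual way, it would cost a factor $\exp(C\sqrt{\log(1/\alpha)})$, which we avoid by averaging over translations. For equal exponents, our threshold is the Hurst index $1/4$ above which fractional Brownian motion has a Lévy area (Coutin & Qian, 2002). We use their dyadic refinement argument for Gaussian kernels.

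Section 2 gives definitions and standard tools. Section 3 states the results and Section 4 applies them to examples. Proofs are in Section 5 and the supplement.

## 2 Background

We write $\mathcal E$ for expectation and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The positive constants $C,c,\eta$ may change between lines, but never depend on $n$ or $\alpha$.

**Random processes.** For a finitely supported sequence $w$, put $\hat w(\lambda)=\sum_t w_te^{\mathrm i\lambda t}$, $|\lambda|\le\pi$. A centred Gaussian sequence $(X_t)_{t\in\mathbb Z}$ is a *noise of exponent* $a\in(0,3)$ if, for some even function $f_X$,
$$\operatorname{Var}\sum_t w_tX_t=\int|\hat w|^2f_X\,d\lambda\quad\text{whenever }\sum_tw_t=0,\qquad C_0^{-1}\le|\lambda|^af_X(\lambda)\le C_0. \tag{1}$$
Such a sequence has stationary increments. No smoothness of $f_X$ is assumed. The noise is *stationary* if $X$ is stationary with spectral density $f_X$, which requires $a<1$.

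Fractional Gaussian noise with Hurst index $H>1/2$ has $a=2H-1$, and its covariances are $O((1+|t|)^{a-1})$. Fractional Brownian motion sampled at the integers has $a=2H+1$. A Gaussian ARFIMA process of order $d$, with causal and invertible ARMA part, has $a=2d$.

Throughout, $X$ and $Y$ are independent noises of exponents $a$ and $b$. This is stronger than the instantaneous null hypothesis of Chwialkowski & Gretton, so our lower bounds also apply to their null.

**Shift HSIC.** We observe $(X_t,Y_t)_{0\le t<n}$. Given kernels $k$ and $l$, let $\tilde K$ and $\tilde L$ be the doubly centred Gram matrices. With indices taken modulo $n$, set
$$V_j=\frac1{n^2}\sum_{s,t}\tilde K_{st}\tilde L_{s+j,t+j},\qquad p_n=\frac1n\#\{-n/2<j\le n/2:\ V_j\ge V_0\}.$$
Thus $V_0$ is the empirical HSIC and $p_n\ge1/n$.

For $t\in\mathbb Z$, let $x_t$ be $X_t$ minus the sample mean of $X_0,\dots,X_{n-1}$, and define $y_t$ likewise. Write $\hat x(\lambda)=\sum_{0\le t<n}x_te^{\mathrm i\lambda t}$. For the linear kernels $k(z,z')=l(z,z')=zz'$ we have $V_j=S(j)^2/n^2$, where
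$$S(j)=\sum_{t=0}^{n-1}x_tY_{(t+j)\bmod n}.$$

**Standard tools.** We use the following facts. For the first three, see Bogachev (1998) and Ledoux & Talagrand (1991).

- *Cameron-Martin formula.* Let $\xi$ be a centred Gaussian family, let $W$ lie in its closed linear span, and put $h=\operatorname{Cov}(\xi,W)$. The law of $\xi+h$ has density $\exp(W-\frac12\operatorname{Var}W)$ with respect to that of $\xi$. The *norm* of the shift is $D=\|W\|_2$. It is the least $D$ such that $|\langle w,h\rangle|\le D\|\langle w,\xi\rangle\|_2$ for all finitely supported $w$. The two laws are within $D$ in total variation, and $P(\xi\in A)\ge e^{-D^2}P(\xi+h\in A)^2$.
- *Chaining.* Let $\xi_z$ be polynomials of degree at most two in jointly Gaussian variables, indexed by a finite subset of $[-3,3]^3$. If $\|\xi_z\|_2\le D$ and $\|\xi_z-\xi_{z'}\|_2\le D|z-z'|^\eta$, then $\mathcal E\exp(\max_z|\xi_z|/(C_\eta D))\le2$.
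- *Anderson's inequality.* Enlarging the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set.
- *Anti-concentration* (Carbery & Wright, 2001). A non-zero Gaussian polynomial $\xi$ of degree at most two satisfies $P(|\xi|\le\epsilon\|\xi\|_2)\le C\sqrt\epsilon$.
- *Maximal ergodic inequality* (Wiener, 1939). A stationary sequence $(M_i)$ satisfies $\|\sup_{r\ge1}r^{-1}\sum_{0\le i<r}|M_i|\|_2\le2\|M_0\|_2$.

## 3 Shift HSIC for 1/f noise

We begin with linear kernels, for which the results hold in finite samples. In the first two theorems, $C$ depends only on $a$, $b$ and the constant $C_0$ in (1).

**Theorem 1.** *Let the kernels be linear, and suppose $a,b\in(0,2)$ and $1<a+b<3$. Then $P(p_n\le\alpha)\le C\alpha$ for every $n$ and every $\alpha\in(0,1)$.*

**Theorem 2.** *Let the kernels be linear, and suppose $a,b\in(1,3)$. For $n\ge3$ and $1/n\le\alpha\le1$,*
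$$P(p_n\le\alpha)\ge e^{-C\Lambda(\alpha)},\qquad\text{where}\quad \Lambda(\alpha)=\Big(1+\int_\alpha^1u^{a+b-4}\,du\Big)^{1/2}.$$

The function $\Lambda$ is bounded when $a+b>3$ and equals $\sqrt{\log(e/\alpha)}$ when $a+b=3$. This gives the threshold.

**Corollary 1.** *Let the kernels be linear and $a+b>1$. Suppose the exponents are both below $2$ or both above $1$, as is always the case when $a=b$. Then*
$$\sup_{n,\alpha}\frac{P(p_n\le\alpha)}{\alpha}<\infty\quad\text{if and only if}\quad a+b<3.$$
*If $a+b>3$, then $\inf_{n\ge3}P(p_n=1/n)>0$.*

In the stationary range, the choice of kernel has no asymptotic effect on the p-value.

**Theorem 3.** *Let $X,Y$ be stationary noises with $a+b>1$, and let $k,l$ be bounded, continuous and characteristic. The difference between $p_n$ and the p-value for linear kernels tends to zero in probability. Hence $\limsup_nP(p_n\le\alpha)\le C\alpha$, with the constant of Theorem 1.*

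For non-stationary paths a non-linear kernel does not reduce to a linear one. The threshold is nevertheless the same.

**Theorem 4.** *Let $X,Y$ be fractional Brownian motions sampled at the integers. Divide each series by its empirical standard deviation, and use the same fixed Gaussian kernel for both.*

1. *If $a+b<3$, then $\lim_{\alpha\to0}\limsup_nP(p_n\le\alpha)=0$.*
2. *If $a+b>3$, then $\liminf_nP(p_n=1/n)>0$.*

**Testing procedure.** In the setting of Theorem 1, rejecting when $p_n\le\alpha/C$ gives a test of level $\alpha$. This remains true at the very small levels used in multiple testing. If the shifts with $|j|<A$ are omitted, the resulting p-value is at least $p_n-2A/n$, so the bound becomes $C(\alpha+2A/n)$. Above the threshold, no stricter attainable cutoff and no selection of shifts can make the Type I error arbitrarily small.

The results have limits. We do not determine the best constant $C$. Theorem 4(1) gives no rate, and Theorem 4 omits the critical line. We also leave open the unbalanced case in which one exponent is at most $1$ and the other is at least $2$.

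## 4 Examples

**Equal exponents.** For linear kernels, $a=b$, $n\ge3$ and $\alpha\ge1/n$, the theorems give the following bounds.

| Exponent | Example | $P(p_n\le\alpha)$ |
|---|---|---|
| $1/2<a<1$ | fractional Gaussian noise, $H>3/4$ | $\le C\alpha$ |
| $a=1$ | pink noise | $\le C\alpha$ |
| $1<a<3/2$ | fractional Brownian motion, $H<1/4$ | $\le C\alpha$ |
| $a=3/2$ | fractional Brownian motion, $H=1/4$ | $\ge\exp(-C\sqrt{\log(e/\alpha)})$ |
| $3/2<a<3$ | Gaussian random walk ($a=2$) | $\ge c$ |

Chwialkowski & Gretton difference their exchange rates before testing. Under a random walk model for prices, the last row and Theorem 4 show that this step cannot be skipped.

**Permutations.** In the setting of Theorem 3, the proof shows that $nV_0$ is of order $n^{a+b-1}$ in probability. Its average over all permutations is $\operatorname{tr}\tilde K\operatorname{tr}\tilde L/(n(n-1))$, which is bounded. By Markov's inequality, the permutation test therefore rejects with probability tending to one at every fixed level.

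**The constant cannot be dropped.** Take two fractional Brownian motions with $a=b=(3-\delta)/2$, and let $\alpha=e^{-1/\delta}$. The constants in the proof of Theorem 2 stay bounded as $\delta\to0$. For all large $n$, it follows that $P(p_n\le\alpha)/\alpha\ge\exp(1/\delta-C/\sqrt\delta)$. So the test is asymptotically liberal just below the threshold, and the constant in Theorem 1 must diverge there.

## 5 Proofs

Put $N=n^{(a+b)/2}$ and $\gamma=(a+b-1)/2$. We compare $S$ with its unwrapped version
$$G(j)=\sum_{t=0}^{n-1}x_tY_{t+j},\qquad j\in\mathbb Z .$$
Since $\sum_{0\le t<n}x_t=0$, the sequence $G$ is, given $X$, stationary Gaussian with spectral density $|\hat x|^2f_Y$. Also $G(0)=S(0)$.

For an interval $I\subset[0,n)$ and $|j|\le2n$, let $Z(I,j)=\sum_{t\in I}x_ty_{t+j}$. For $0<|j|\le n/2$,
$$S(j)-G(j)=Z(I_j,\,j-n\operatorname{sgn}j)-Z(I_j,\,j), \tag{2}$$
where $I_j$ consists of the last $j$ indices if $j>0$ and the first $|j|$ indices if $j<0$.

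The first lemma collects routine estimates and is proved in the supplement. It applies to $Y$ as well.

**Lemma 1.** *Let $X$ be a noise of exponent $a\in(0,3)$.*

1. *For complex $w$ supported in $[-3n,3n]$, $\ \mathcal E|\sum_tw_tx_t|^2\le C\int|\hat w|^2(|\lambda|+1/n)^{-a}d\lambda$.*
2. *Let $|\lambda|\ge1/n$. If $a<2$, then $\mathcal E|\hat x(\lambda)|^2\le Cn|\lambda|^{-a}$. If $a>1$, then $\mathcal E|\hat x(\lambda)|^2\le C(n|\lambda|^{-a}+n^{a-1}\lambda^{-2})$.*
3. *If $a>1$, then $\|\max_{|t|\le3n}|x_t|\|_2\le Cn^{(a-1)/2}$.*
4. *Adding the trend $h^X_t=n^{(a-1)/2}\,t/n$ to $X$ shifts $(x_t)_{0\le t<n}$ by a vector of Cameron-Martin norm at most $C$.*

Let $S^h$ denote $S$ computed from the two trends $h^X,h^Y$. Direct summation gives
$$S^h(j)=\frac N{n^2}\Big(\frac{n^2-1}{12}-\frac{|j|(n-|j|)}2\Big).$$
For $n\ge3$ and $|j|\le n/2$, it follows that
$$S^h(0)-S^h(j)\ge\frac{N|j|}{4n},\qquad S^h(0)+S^h(j)\ge\frac N{44}. \tag{3}$$

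The next lemma bounds the seam. The condition $a+b<3$ enters here.

**Lemma 2.** *Under the assumptions of Theorem 1, there is $\sigma\in(\gamma,1)$ such that every moment of*
$$B^*=\max_{I\ne\emptyset,\ |j|\le2n}\frac{|Z(I,j)|}{N(|I|/n)^\sigma}$$
*is bounded uniformly in $n$.*

*Proof.* The assumptions give $\min(a,1)+\min(b,1)>\max(1,2\gamma)$. Choose $0<a'<\min(a,1)$ and $0<b'<\min(b,1)$ with $a'+b'>\max(1,2\gamma)$.

We have $(|\lambda|+1/n)^{-a}\le n^{a-a'}|\lambda|^{-a'}$. By Lemma 1(1), the covariance matrix of $x$ on $[-3n,3n]$ is therefore at most $Cn^{a-a'}$ times that of fractional Gaussian noise of exponent $a'$. The same holds for $y$, with $b,b'$. The second moment of a bilinear form in two independent centred vectors is increasing in each covariance matrix. Hence
$$\mathcal EZ(I,j)^2\le Cn^{a+b-a'-b'}\sum_{s,t\in I}(1+|s-t|)^{a'+b'-2}\le CN^2(|I|/n)^{a'+b'}. \tag{4}$$
Replacing $y_{t+j}$ by $y_{t+j}-y_{t+j'}$ changes the spectral weight to
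$$|e^{\mathrm i\lambda(j-j')}-1|^2(|\lambda|+1/n)^{-b}\le C(|j-j'|/n)^{b-b'}\,n^{b-b'}|\lambda|^{-b'}.$$
The same calculation then gives $\mathcal E(Z(I,j)-Z(I,j'))^2\le CN^2(|j-j'|/n)^{b-b'}$.

Index $Z$ by the vector $z$ of the endpoints of $I$ and the lag $j$, all divided by $n$. On the set $|I|\le\delta n$, the two bounds give
$$\|Z_z-Z_{z'}\|_2\le CN\min\big(\delta^{(a'+b')/2},\,|z-z'|^\eta\big).$$
Fix $\gamma<\sigma<\sigma'<(a'+b')/2$. The minimum is at most $\delta^{\sigma'}|z-z'|^{\eta'}$ for some $\eta'>0$. Chaining yields $\|\max_{|I|\le\delta n,\,j}|Z(I,j)|\|_q\le C_qN\delta^{\sigma'}$. Divide by $N\delta^\sigma$ and sum over dyadic $\delta\le1$. ∎

We now construct a drift that peaks at zero, dominates the seam at small shifts, and is cheap to add to $G$. It is the drift produced by adding a weak filtered copy of $x$ to $Y$. Fix $\tau\in(\gamma,\sigma)$ and a small $\epsilon>0$, and put
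$$\mu(\lambda)=\epsilon Nn^{-1-\tau}|\lambda|^{a-1-\tau}\mathbf 1\{|\lambda|\ge1/n\},\qquad g(j)=\int|\hat x|^2\mu(\lambda)\cos(\lambda j)\,d\lambda .$$
Let $(W_i)$ be the result of filtering $G$ with the bounded transfer function $\mu/f_Y$. Then $W_i$ is bilinear in $X$ and $Y$, and $\operatorname{Cov}(W_0,G(j)\mid X)=g(j)$.

**Lemma 3.** *Under the assumptions of Theorem 1, $\epsilon$ can be chosen independently of $n$ so that the following hold.*

1. $\mathcal E\exp(4\max_{0\le i<n}|W_i|)\le2$.
2. *There are $c_1>0$ and an $X$-measurable $J\ge2$, with $P(J>u)\le Ce^{-cu}$, such that $g(0)-g(j)\ge c_1N(|j|/n)^\tau$ for $|j|<n/J$.*

*Proof.* By Lemma 1(2), the spectral density of $W$ satisfies
$$\frac{\mu^2\,\mathcal E|\hat x|^2}{f_Y}\le C\epsilon^2n\,(n|\lambda|)^{-1-2(\tau-\gamma)}\mathbf 1\{|\lambda|\ge1/n\}.$$
Thus $\mathcal EW_i^2\le C\epsilon^2$ and $\mathcal E(W_i-W_{i'})^2\le C\epsilon^2(|i-i'|/n)^{\tau-\gamma}$. Chaining gives the first claim for small $\epsilon$.

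For dyadic $m\le n/2$, let $\Omega_m=\{1/(2m)\le|\lambda|\le1/m\}$ and $Q_m=\int_{\Omega_m}|\hat x|^2d\lambda$. If $m\le|j|<2m$, then $1-\cos\lambda j\ge c$ on $\Omega_m$. The integrand of $g(0)-g(j)$ is non-negative everywhere, so
$$g(0)-g(j)\ge c\,\epsilon N(m/n)^\tau\,\frac{Q_m}{nm^{a-1}}.$$
By a union bound over dyadic $m$, the second claim will follow from
$$P(Q_m\le c\,nm^{a-1})\le Ce^{-cn/m}. \tag{5}$$

To prove (5), we may assume $n/m$ is large. By Anderson's inequality, we may also replace $X$ by a stationary Gaussian sequence with spectral density $cm^a\mathbf 1_{\Omega_m}\le f_X$. Now $Q_m=\sum_i\nu_i\xi_i^2$ for independent standard normal $\xi_i$, and Parseval's identity gives $0\le\nu_i\le Cm^a$. Without centring, the mean of $Q_m$ would be
$$cm^a\int_{\Omega_m}\int_{\Omega_m}\Big|\sum_{0\le t<n}e^{\mathrm i(\lambda+\lambda')t}\Big|^2d\lambda\,d\lambda'\ge c\,nm^{a-1}.$$
Centring changes $\hat x$ by a function whose expected squared $L^2$ norm is at most $Cm^a$. So $\mathcal EQ_m\ge c\,nm^{a-1}$ still holds. The exponential Markov inequality gives
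$$P\big(Q_m\le\tfrac12\mathcal EQ_m\big)\le\exp\Big(-\frac{(\mathcal EQ_m)^2}{16\sum_i\nu_i^2}\Big)\le\exp\Big(-\frac{\mathcal EQ_m}{16\max_i\nu_i}\Big),$$
which proves (5). ∎

Fix $\alpha$. For a positive integer $u$, call $i$ a *$u$-peak* of a sequence $F$ if at most $\alpha n$ integers $j$ with $|j|<n/u$ satisfy $F(i+j)\ge F(i)$.

**Lemma 4** (Harris, 2020, Lemma 1). *Any sequence has at most $u\alpha n$ $u$-peaks in $[0,n)$.*

*Proof.* Cut $[0,n)$ into $u$ half-open intervals of length $n/u$. In each interval, apply the definition to the peak with the smallest value of $F$. ∎

### 5.1 Proofs of the main results

*Proof (Theorem 1).* Define
$$B=\max_{0<|j|\le n/2}\frac{|S(j)-G(j)|}{N(|j|/n)^\sigma},\qquad R=\max\big(J,\ (B/c_1)^{1/(\sigma-\tau)}\big).$$
Let $R_i$ denote $R$ computed from $X$ and the translated sequence $(Y_{t+i})_t$. By (2), each translate with $0\le i<n$ has $B\le2B^*$. Lemmas 2 and 3 therefore give
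$$P\Big(\max_{0\le i<n}R_i>u\Big)\le Cu^{-4}. \tag{6}$$

*Step 1: replace the seam by the drift.* For $|j|<n/R$ we have $|S(j)-G(j)|\le g(0)-g(j)$. For these $j$, the inequality $G(j)+g(j)\ge G(0)+g(0)$ implies $S(j)\ge S(0)$. So if $S(0)\ge0$ and $p_n\le\alpha$, then $0$ is a $u$-peak of $G+g$ for every integer $u\ge R$. The symmetry $Y\mapsto-Y$ gives
$$P(p_n\le\alpha)\le2\sum_{u=2,4,8,\dots}P\big(0\text{ is a }u\text{-peak of }G+g,\ R>u/2\big). \tag{7}$$

*Step 2: remove the drift.* Write $Y=(Y'+Y'')/\sqrt2$ with independent copies $Y',Y''$, and mark quantities computed from these copies by primes. For fixed $X$, the variable $B$ is a seminorm of $Y$. Hence $R\le C\max(R',R'')$. By symmetry between the copies, the probability in (7) is at most
$$2P\big(0\text{ is a }u\text{-peak of }G+g,\ R''>cu\big).$$
Now $G+g=(G'+\sqrt2\,g+G'')/\sqrt2$. Condition on $X$ and $Y''$, which fixes $g$ and $R''$, and apply the Cameron-Martin formula to $G'$. The last display is at most
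$$2\,\mathcal E\Big[\mathbf 1\{0\text{ is a }u\text{-peak of }G\}\,e^{\sqrt2W_0'}\,\mathbf 1\{R''>cu\}\Big]. \tag{8}$$

*Step 3: average over translations.* The integrand in (8) depends on $Y'$ and $Y''$ only through their increments. Translating both by $i$ therefore preserves its expectation. Average over $0\le i<n$ and use Lemma 4. This bounds (8) by
$$2u\alpha\ \mathcal E\Big[\max_{0\le i<n}e^{\sqrt2W_i'}\ \mathbf 1\Big\{\max_{0\le i<n}R_i''>cu\Big\}\Big].$$
By the Cauchy-Schwarz inequality, Lemma 3(1) and (6), this is at most $C\alpha/u$. Summing in (7) completes the proof. ∎

*Proof (Theorem 2).* Put $m_0=\lfloor(\alpha n+1)/2\rfloor$, so that $m_0\ge\alpha n/3$ and $2m_0-1\le\alpha n$. Then $p_n\le\alpha$ whenever $|S(j)|<S(0)$ for all $m_0\le|j|\le n/2$. For a function $F$ of the shift, define the seminorm
$$[F]=\frac1N\Big(|F(0)|+\max_{m_0\le|j|\le n/2}\frac n{|j|}|F(j)-F(0)|\Big).$$

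*Step 1: $\|[S]\|_2\le C\Lambda(\alpha)$.* Because $a+b>2$, we have $u^{a+b-3}\le\Lambda(u)^2$ on $(0,1]$. It follows that, for some $\theta<1/2$,
$$\Lambda(u/z)\le Cz^\theta\Lambda(u)\qquad(z\ge1). \tag{9}$$
For $1\le m\le n$,
$$\mathcal E(G(m)-G(0))^2\le C\int\mathcal E|\hat x|^2\,|\lambda|^{-b}\min(1,m^2\lambda^2)\,d\lambda .$$
On $|\lambda|\le1/n$, Lemma 1(3) gives $\mathcal E|\hat x|^2\le Cn^{a+1}$, and this range contributes at most $CN^2(m/n)^2$. Elsewhere use Lemma 1(2). Since $b>1$, the term $n^{a-1}\lambda^{-2}$ also contributes at most $CN^2(m/n)^2$. The term $n|\lambda|^{-a}$ contributes at most
$$Cnm^2\int_{1/n}^{1/m}\lambda^{2-a-b}d\lambda+Cnm^{a+b-1}\le CN^2(m/n)^2\Lambda(m/n)^2 .$$
Thus $\|G(m)-G(0)\|_2\le CN(m/n)\Lambda(m/n)$.

The variables $M_i=\max_{0\le j\le m_0}|G(im_0+j)-G(im_0)|$ form a stationary sequence. Expanding $j$ in binary and using (9),
$$\|M_0\|_2\le C\sum_{m\le m_0\text{ dyadic}}\Big(\frac{m_0}m\Big)^{1/2}\frac{Nm}n\Lambda(m/n)\le C\frac{Nm_0}n\Lambda(\alpha).$$
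For $j\ge m_0$, the difference $|G(j)-G(0)|$ is at most $M_0+\dots+M_{\lfloor j/m_0\rfloor}$, a sum of at most $2j/m_0$ terms. The maximal ergodic inequality gives
$$\Big\|\sup_{j\ge m_0}\frac nj|G(j)-G(0)|\Big\|_2\le CN\Lambda(\alpha).$$
Negative $j$ are handled in the same way.

Finally, $|G(0)|\le n\max|x_t|\max|y_t|$, and (2) gives $|S(j)-G(j)|\le2|j|\max|x_t|\max|y_t|$. Lemma 1(3) completes the step.

*Step 2: add trends.* Replace the data by $X+\rho h^X$ and $Y+\rho h^Y$. The statistic becomes $\rho^2S^h+F$, where $F=S+\rho S_1+\rho S_2$. Here $S_1$ is computed from $(X,h^Y)$ and $S_2$ from $(h^X,Y)$. Since $x$ sums to zero,
$$S_1(j+1)-S_1(j)=-n^{(b-1)/2}x_{(n-1-j)\bmod n}.$$
Lemma 1(3) thus gives $\|[S_1]\|_2\le C$, and likewise $\|[S_2]\|_2\le C$.

Take $\rho^2$ to be a large constant times $\Lambda(\alpha)$. Then $[F]<\rho^2/100$ with probability at least $1/2$. On this event, (3) shows that the modified data have $p_n\le\alpha$. By Lemma 1(4), the modification has norm at most $C\rho$. The Cameron-Martin bound gives $P(p_n\le\alpha)\ge\frac14e^{-C\rho^2}$ for the original data. ∎

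*Proof (Theorem 3).* We use the reduction to the first Hermite term of Taqqu (1975). Rescale so that the variances are one. Let $\phi,\psi$ be the feature maps of $k,l$, and write
$$\phi(X_t)=\mathcal E\phi(X_0)+vX_t+r_t,\qquad v=\mathcal E[X_0\phi(X_0)].$$
Define $v'$ from $\psi$ and $Y$ in the same way. The vector $v$ is a positive multiple of the difference between the embeddings of two distinct probability measures, with densities proportional to $\max(\pm z,0)e^{-z^2/2}$. Since $k$ is characteristic, $v\ne0$. Similarly $v'\ne0$.

By the Hermite expansion, the covariance $\mathcal E\langle r_s,r_t\rangle$ has spectral density $\sum_{q\ge2}c_qf_X^{*q}$, where the $c_q$ are non-negative and summable. Choose $a'<a$ with $a'>\max(2a-1,\,1-b)$. Then $f_X^{*2}\le C|\lambda|^{-a'}$. Each further convolution with $f_X$ weakens the singularity, and after finitely many the result is bounded. From then on its supremum cannot increase. The spectral density of $r$ is therefore at most $C|\lambda|^{-a'}$.

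The same argument applies to $Y$. In particular, the centred features $\psi_t=\psi(Y_t)-\mathcal E\psi(Y_0)$ have spectral density at most $C|\lambda|^{-b}$. As in (4),
$$\mathcal E\Big\|\sum_{t\in I}r_t\otimes\psi_{t+j}\Big\|^2\le Cn^{a'+b}=o(N^2),$$
uniformly over intervals $I\subset[0,n)$ and lags $j$. The centring term $n^{-1}(\sum r_t)\otimes(\sum\psi_t)$ obeys the same bound, and the remainder from $Y$ is treated symmetrically.

Now $nV_j^{1/2}$ is the norm of the centred circular sum of $\phi(X_t)\otimes\psi(Y_{t+j})$, and a circular sum splits into two interval sums. Hence
$$\max_j\big\|\,nV_j^{1/2}-\|v\|\|v'\|\,|S(j)|\,\big\|_2=o(N). \tag{10}$$

It remains to exclude near ties. Apply Lemma 1(4) first to $Y$, conditionally on $X$, and then to $X$. This gives $\|S(0)\pm S(j)\|_2\ge c|S^h(0)\pm S^h(j)|$. By (3), both norms are at least $c\delta N$ when $|j|\ge\delta n$. Anti-concentration and (10) now show that the indicators of $V_j\ge V_0$ and of $|S(j)|\ge|S(0)|$ agree with probability tending to one, uniformly over $|j|\ge\delta n$. Average over $j$ and let $\delta\to0$. ∎

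Theorem 4 is proved in the supplement.

## A Supplementary material

### A.1 Proof of Lemma 1

*Part 1.* Let $D(\lambda)=n^{-1}\sum_{0\le t<n}e^{\mathrm i\lambda t}$. By (1), the left side equals $\int|\hat w-\hat w(0)D|^2f_X$. Put $Q=n\int|\hat w|^2(1+n|\lambda|)^{-a}d\lambda$, so that the required bound is $Cn^{a-1}Q$.

Take a smooth compactly supported $\chi$ equal to one on $[-3,3]$. Since $w_t=w_t\chi(t/n)$, the function $\hat w$ is its own convolution with a kernel bounded by $Cn(1+n|\lambda|)^{-3}$. The derivative of this kernel is bounded by $n$ times the same expression. The Cauchy-Schwarz inequality gives $|\hat w|^2+n^{-2}|\hat w'|^2\le CQ$ on $|\lambda|\le1/n$. On that range, therefore, $|\hat w-\hat w(0)D|^2\le Cn^2\lambda^2Q$. Elsewhere the same quantity is at most $2|\hat w|^2+CQ(n\lambda)^{-2}$. Integrate against $|\lambda|^{-a}$, using $0<a<3$.

*Part 2.* Apply part 1 to $w_t=e^{\mathrm i\lambda t}\mathbf 1_{[0,n)}(t)$, and split the integral at $|\lambda'|=|\lambda|/2$. This gives
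$$\mathcal E|\hat x(\lambda)|^2\le Cn|\lambda|^{-a}+C\lambda^{-2}\int_0^{|\lambda|}(\lambda'+1/n)^{-a}d\lambda'.$$
The last integral is at most $Cn|\lambda|^{2-a}$ if $a<2$, and at most $Cn^{a-1}$ if $a>1$.

*Part 3.* Part 1 gives $\mathcal Ex_t^2\le Cn^{a-1}$ and $\mathcal E(x_t-x_s)^2\le Cn^{a-1}(|t-s|/n)^\eta$ for $0<\eta<a-1$. Apply chaining.

*Part 4.* Extend the trend to $h_t=n^{(a-1)/2}(t/n)\chi(t/n)$. Then $|\hat h|\le Cn^{(a+1)/2}(1+n|\lambda|)^{-3}$, so $\int|\hat h|^2/f_X\le C$. By Parseval's identity and the Cauchy-Schwarz inequality, $|\sum w_th_t|\le C\|\sum w_tX_t\|_2$ whenever $\sum w_t=0$. ∎

### A.2 Proof of Theorem 4 below the threshold

Write the Gaussian kernel as $k_0(z-z')$. By self-similarity and standardization, we may take the data to be $X(t/n)$ and $Y(t/n)$ for two fixed fractional Brownian motions on $\mathbb R$. Their Hurst indices satisfy $H_X+H_Y<1/2$. Let $\sigma_X,\sigma_Y$ be the standard deviations of the paths over $[0,1]$.

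*Step 1: pass to the limit.* Let $\kappa(z,z')$ be the kernel $k_0((z-z')/\sigma_X)$, doubly centred with respect to the occupation measure of $X$ on $[0,1]$. Put
$$T(u)=\int_0^1\!\!\int_0^1\kappa\big(X(s-u),X(t-u)\big)\,k_0\Big(\frac{Y(s)-Y(t)}{\sigma_Y}\Big)ds\,dt, \tag{11}$$
with $s-u$ and $t-u$ taken modulo one. Almost surely, $T$ is continuous and $\max_j|V_j-T(j/n)|\to0$. So $\liminf_np_n$ is at least the Lebesgue measure of $\{u:T(u)>T(0)\}$. By Fatou's lemma, it suffices to show that the event $E_0=\{T\text{ is maximal at }0\}$ has probability zero.

*Step 2: a maximum at zero forces small increments.* Define $T_v$ and $E_v$ by replacing $Y$ with $Y(\cdot+v)$. The statistics $T_v(u)$ and $T_{v+u}(0)$ pair the same values except on a set of times of measure $|u|$. Their standard deviations differ by $O(|u|)$. So there is an almost surely finite $B$ with $|T_v(u)-T_{v+u}(0)|\le B|u|$ for $|u|,|v|\le1$. On $E_0\cap E_r$, with $0<r<1$,
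$$T(r)\le T(0)\le T_r(-r)+Br\le T_r(0)+Br\le T(r)+2Br .$$
Translations preserve the law of the increments of $Y$ and act continuously on $L^1$. Hence $P(E_0\setminus E_r)\to0$ as $r\to0$. It is now enough to prove that, for each fixed $A$,
$$P\big(|T(r)-T(0)|\le Ar\big)\to0\qquad(r\to0). \tag{12}$$

*Step 3: non-degeneracy.* Put
$$e(s,t)=\sigma_Y^{-1}k_0'\Big(\frac{Y(s)-Y(t)}{\sigma_Y}\Big),\qquad M(s)=\int_0^1\partial_1\kappa(X(s),X(t))\,e(s,t)\,dt .$$
We claim that $M\not\equiv0$ almost surely. Let $\pi$ be the occupation measure of $(X,Y)$ minus the product of its marginals. Then $M(s)=\Psi(X(s),Y(s))$, where $\Psi$ is the mixed second derivative of a Gaussian convolution of $\pi$. The empirical covariance of the paths is almost surely non-zero, so $\pi\ne0$. Taking Fourier transforms shows that the real-analytic function $\Psi$ is not identically zero.

Suppose $\Psi$ vanishes along the path, and let $m\ge1$ be its least order of vanishing there. Some derivative of order $m-1$ then vanishes on the whole path and has non-zero gradient at one of its points. By the implicit function theorem, one of $X,Y$ is a function of the other on some rational time interval. This has probability zero. Indeed, $X$ is nowhere monotone, so we can choose $s\ne t$ in that interval, from $X$ alone, with $X(s)=X(t)$. By independence, $Y(s)\ne Y(t)$ almost surely. The same holds with the roles exchanged, which proves the claim.

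The entire function $\theta\mapsto\int_0^1e^{\theta s}M(s)ds$ thus has only countably many zeros. By Fubini's theorem, we can fix a real $\theta$ at which it is almost surely non-zero.

*Step 4: perturb $Y$.* Since $H_X+H_Y<1/2$, we can choose $q$ with $H_Y+1/2<q<1-H_X$. With $\chi$ as in A.1, define
$$\xi_r(s)=r^{-H_X}\big(X(s-r)-X(s)\big),\qquad\zeta_r(s)=\chi(s)e^{\theta s}\,\frac1r\int_0^r\xi_r(s+v)\,dv,\qquad h_r=r^q\zeta_r .$$
The $L^2(\mathbb R)$ norms of $h_r$ and $h_r'$ are $O_P(r^q)$ and $O_P(r^{q-1})$. The Cameron-Martin norm for the increments of $Y$ is a multiple of the homogeneous Sobolev norm of order $H_Y+1/2<1$. By interpolation, $h_r$ has norm $O_P(r^{q-H_Y-1/2})=o_P(1)$. As $h_r$ depends only on $X$, for each fixed integer $i$ the law of $(X,Y+ih_r)$, modulo constants in $Y$, tends to that of $(X,Y)$ in total variation.

The functions $\xi_r$, $\zeta_r$ and $\xi_r\zeta_r$ have tight $L^2[0,1]$ norms. By self-similarity and the ergodic theorem, their integrals over any fixed interval converge in probability to those of $0$, $0$ and $c_*e^{\theta s}$, where
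$$c_*=\int_0^1\mathcal E\,\xi_1(0)\xi_1(v)\,dv=\frac{2^{2H_X}-1}{2H_X+1}>0 .$$
Approximation by step functions extends these limits to integrals against random continuous functions. It also shows that $\xi_r(s)\zeta_r(t)$ tends to zero against random continuous functions of $(s,t)$.

Write $\Phi_r(Y)=T(r)-T(0)$. We expand the two factors of (11) in $L^2([0,1]^2)$. Changing $u$ from $0$ to $r$ changes the first factor by
$$r^{H_X}\big(\partial_1\kappa\cdot\xi_r(s)+\partial_2\kappa\cdot\xi_r(t)\big)+O_P(r^{2H_X}+r^{1/2}),$$
where $r^{1/2}$ accounts for the strips that wrap. Changing $Y$ to $Y+ih_r$ changes the second factor by
$$ir^q\Big(e(s,t)\big(\zeta_r(s)-\zeta_r(t)\big)+e_1(s,t)\int_0^1(Y-\bar Y)\zeta_r\Big)+O_P(r^{2q}).$$
Here $\bar Y=\int_0^1Y$, and the continuous function $e_1$ accounts for the change in $\sigma_Y$. Multiply the two expansions and integrate. Only the products $\xi_r\zeta_r$ at a common time survive in the limit. Since $\kappa$ is symmetric and $e$ is antisymmetric,
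$$\frac{\Phi_r(Y+ih_r)-\Phi_r(Y)}{r^{H_X+q}}\ \xrightarrow{\ P\ }\ 2ic_*\int_0^1e^{\theta s}M(s)\,ds .$$

The integral is almost surely non-zero, and $r^{H_X+q}/r\to\infty$. For fixed $m$, the events $\{|\Phi_r(Y+ih_r)|\le Ar\}$, $1\le i\le m$, therefore have pairwise intersections of vanishing probability. Each has the probability in (12), up to $o(1)$. The upper limit in (12) is thus at most $1/m$ for every $m$. ∎

### A.3 Proof of Theorem 4 above the threshold

Now $H_X+H_Y>1/2$. By Lemma 1(4) and standardization, it suffices to find a fixed $\epsilon>0$ such that the data
$$t/n+\epsilon X(t/n),\qquad t/n+\epsilon Y(t/n)$$
give $p_n=1/n$ with probability at least $1/2$ for all large $n$. A superscript $0$ will refer to $\epsilon=0$.

*Step 1: pure trends.* For $\epsilon=0$ the two Gram matrices agree, so
$$V^0_0-V^0_j=\frac1{2n^2}\sum_{s,t}\big(\tilde K_{st}-\tilde K_{s+j,t+j}\big)^2 .$$
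Uniformly in $s,t$, we have $\tilde K_{st}=\kappa(s/n,t/n)+o(1)$, where $\kappa$ is a doubly centred Gaussian kernel on $[0,1]^2$. It is continuous, and $\kappa(1,\cdot)\not\equiv\kappa(0,\cdot)$.

If $0<j\le\delta n$, with $\delta$ small and $n$ large, each of the $j$ rows that wrap contributes at least $cn$ to the sum. For $\delta n\le j\le n/2$, the expression is uniformly close to half the squared $L^2$ distance between $\kappa$ and its rotation by $j/n$. That distance is continuous in the angle. It is positive because the rotated function has an interior jump. By symmetry in $j$, for large $n$,
$$V_0^0-V_j^0\ge c|j|/n\qquad(|j|\le n/2). \tag{13}$$

*Step 2: Fourier features.* Define
$$U_t=e^{\mathrm i\omega(t/n+\epsilon X(t/n))},\qquad U'_t=e^{\mathrm i\omega'(t/n+\epsilon Y(t/n))},\qquad z_j=\frac1n\sum_{t=0}^{n-1}(U_t-\bar U)\,U'_{(t+j)\bmod n},$$
where $\bar U$ is the sample mean. Then $V_j=\iint|z_j|^2\varphi(\omega,\omega')\,d\omega\,d\omega'$, where $\varphi$ is a Gaussian density determined by the two empirical standard deviations. Let $\Pi$ denote a polynomial in $|\omega|,|\omega'|$ that does not depend on $n$ or on $\epsilon\in[0,1]$. We claim that
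$$\Big\|\,|z_0-z_0^0|+\max_{j\ne0}\frac n{|j|}\big|(z_j-z_0)-(z_j^0-z_0^0)\big|\,\Big\|_2\le\Pi\epsilon^\eta. \tag{14}$$

On $|t|\le2n$, the maxima of $|U_t-U_t^0|$ and $|U'_t-U_t'^{\,0}|$ have $L^2$ norm at most $\Pi\epsilon$. This handles $z_0$. It also handles the $|j|$ terms by which $z_j$ differs from its unwrapped version.

The increment of the unwrapped version from $j$ to $j+1$ is $U_j'A_j/n$, where
$$A_j=\sum_{t=0}^{n-1}(U_t-\bar U)\,\frac{U'_{t+j+1}-U'_{t+j}}{U_j'}.$$
The sequence $(A_j)$ is stationary. For $\epsilon=0$ it is a constant $A^0$ with $|A^0|\le2|\omega'|$. By the maximal ergodic inequality, (14) reduces to $\|A_0-A^0\|_2\le\Pi\epsilon^\eta$. The term containing $\bar U$ telescopes, so only $\sum_tU_t(U'_{t+1}-U_t')$ needs attention.

*Step 3: dyadic refinement.* For dyadic $m$, let $\Sigma_m$ be the left Riemann sum of $U\,dU'$ along the partition of $[0,n]$ by multiples of $m$. Put $\delta=m/n$. The difference $\Sigma_m-\Sigma_{2m}$ is a sum of at most $1/\delta$ products $\Delta_iU\,\Delta_iU'$. The two increments are taken over the left and right parts of the $i$th coarse interval.

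Let $H_X'=\min(H_X,1/2)$, and define $H_Y'$ likewise. We have $\mathcal EU_s\overline{U_t}=\Gamma((s-t)/n)$, where
$$\Gamma(v)=\exp\big(\mathrm i\omega v-\tfrac12\omega^2\epsilon^2|v|^{2H_X}\big),\qquad|\Gamma''(v)|\le\Pi|v|^{2H_X'-2}\quad(0<|v|\le1).$$
Also $\mathcal E|\Delta_iU|^2\le\Pi\delta^{2H_X'}$. Hence
$$\big|\mathcal E\,\Delta_iU\,\overline{\Delta_{i'}U}\big|\le\Pi\,\delta^{2H_X'}(1+|i-i'|)^{-1},$$
and similarly for $U'$. By independence,
$$\mathcal E|\Sigma_m-\Sigma_{2m}|^2\le\Pi\,\delta^{2H_X'+2H_Y'-1}.$$

The exponent is positive. The levels with $\delta\le\sqrt\epsilon$ therefore contribute at most $\Pi\epsilon^\eta$ in $L^2$, both for the perturbed data and for the pure trends. The remaining Riemann sum has $O(\epsilon^{-1/2})$ terms, each within $\Pi\epsilon$ of its value for the trends. This proves (14).

*Step 4: conclusion.* As $\epsilon\to0$, the empirical standard deviations approach that of the trend in probability, uniformly in $n\ge3$. With probability tending to one, $\varphi$ is therefore bounded by a fixed Gaussian function. Moreover, $\iint\Pi\,|\varphi-\varphi^0|\to0$ in probability. We also have $|z_j|\le2$, $|z_j^0-z_0^0|\le\Pi|j|/n$, and
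$$|z_j|^2-|z_0|^2=\operatorname{Re}\big[(z_j-z_0)\overline{(z_j+z_0)}\big].$$
Integrating this identity and using (14) gives
$$\max_{j\ne0}\frac n{|j|}\big|(V_j-V_0)-(V_j^0-V_0^0)\big|\ \xrightarrow{\ P\ }\ 0\qquad(\epsilon\to0),$$
uniformly in $n$. By (13), for a small fixed $\epsilon$ and all large $n$, we have $V_j<V_0$ for every $j\ne0$ with probability at least $1/2$. ∎
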